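# DP-Reweight: Dimension-Free Private Decentralized Convex Learning From Overlapping Distributions, Without Public Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— The noise required by differential privacy (DP) makes the error of decentralized federated learning (FL) grow with the number of model parameters. We show that this dependence can be removed for convex Lipschitz losses under two conditions: each node keeps its final model to itself, and the nodes' distributions have bounded density ratios. Every record is protected in every message. No public data, trusted server, sparsity or low-rank structure is used. Each node denoises the messages by reweighting its own $d$ records. For smooth losses with a ridge term, every node estimates the global minimizer with squared error $\widetilde O(1/(d\varepsilon))$, up to a factor polynomial in the condition number and the density ratio. With these two quantities fixed, the rate is optimal up to logarithms in high dimension whenever the number of nodes $N$ or $1/\varepsilon$ is bounded. For general convex Lipschitz losses, a second algorithm with exponential local computation has excess risk $\widetilde O(d^{-1/2}+(d\varepsilon\sqrt N)^{-1/5})$. If either condition is dropped, every private protocol has constant worst-case error in high dimension.**

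***Index Terms*— Federated learning, differential privacy, data heterogeneity, denoising, minimax rates.**

## I. Introduction

Decentralized FL lets several institutions train a model without pooling their records. Fukami, Murata, Niwa and Tyou [1] seek a method that works with (a) a peer-to-peer network, (b) non-IID data and (c) differentially private messages, and that approaches the accuracy of non-private training on the pooled data. Their algorithm, DP-Norm, perturbs only the exchanged dual variables and adds a denoising term to the local update.

Denoising helps in their experiments. Their utility bound, however, remains $\widetilde O(\sqrt p/(d\varepsilon))$ for $p$ parameters and $d$ records per node. The optimal rate for a model computed from private messages improves this only by $\sqrt N$ [2], [3]. These guarantees are vacuous for large models.

One feature of [1] suggests a way past this barrier. Privacy is required there of the *messages*, while the primal model of a node is never transmitted. A node may therefore use its raw records to decode messages that are useless to an outsider. We ask whether such denoising can remove the dimension altogether.

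The difficulty is that the records used for denoising are themselves private. The decoded model determines the node's next gradients and hence its next message. Every node depends in this way on every other, and none can be told the point at which the others need a gradient. We resolve this difficulty when the distributions overlap, that is, when their density ratios are bounded.

The paper makes three contributions.

### A. (C1) Denoising by Reweighting (Sec. IV)

In our main algorithm, DP-Reweight, nodes exchange short noisy sketches of gradient steps. Each node fits their average by a reweighted step on its own records. It then perturbs its own fit and fits again. The second fit prevents sensitivity from growing over the rounds. A second algorithm handles losses that are neither smooth nor strongly convex.

### B. (C2) Dimension-Free Analyses (Sec. V)

Privacy holds for all data, with or without overlap (Theorem 1). Under overlap, DP-Reweight has squared error $\widetilde O(1/(d\varepsilon))$ for smooth ridge-regularized convex losses (Theorem 2). For fixed $N$, $\varepsilon$, density ratio and condition number, this is the order of non-private pooled training, up to logarithms and in every dimension. Theorem 3 gives a dimension-free rate under overlap for all convex Lipschitz losses.

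### C. (C3) Lower Bounds (Sec. VI)

Theorem 4 identifies regimes in which these rates are optimal. It also shows that dimension-free learning fails if the model must be public or if the overlap assumption is dropped.

## II. Preliminary

### A. Problem Settings

Table I lists the main symbols. The $N$ nodes form a connected graph. Node $i$ holds a data set $\mathbf x_i$ of $d$ records drawn from an unknown distribution $P_i$, and all records are independent. For a loss $\ell(w,x)$ with $w\in\mathbb R^p$, normalized by $\ell(0,x)=0$, define

$$P=\frac1N\sum_iP_i,\qquad h_i(w)=\mathbb E_{P_i}\ell(w,x),\qquad h(w)=\mathbb E_P\,\ell(w,x).$$

Every node wants a good model for the *global* risk $h$. We consider two goals:

- **Regularized problem.** Estimate $w^*=\arg\min_w\{h(w)+\frac\nu2\|w\|^2\}$, where $\nu>0$.
- **General problem.** Make the excess risk $h(\hat w_i)-\min_{\|w\|\le D}h(w)$ small.

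Sums of messages are computed and distributed along a spanning tree. Public random variables are revealed when the algorithm calls for them. Arithmetic and local optimization are exact. The letter $c$ denotes positive absolute constants.

**TABLE I: Main symbols**

| Symbol | Description |
|---|---|
| $N,\ d,\ p$ | Nodes, records per node, model dimension |
| $G,\ L,\ C$ | Lipschitz constant, smoothness, density ratio bound |
| $R,\ B,\ \mu$ | Rounds, batch size, step size |
| $\lambda\in Q=[0,C]^B$ | Weights of the records in a batch |
| $\lvert\lambda\rvert=(\frac1B\sum_j\lambda_j^2)^{1/2}$ | Normalized norm of the weights |
| $S\in\mathbb R^{k\times p}$ | Public sketch with independent $\mathcal N(0,1/k)$ entries |

### B. $(\varepsilon,\delta)$-Differential Privacy

Throughout, $0<\varepsilon\le1$ and $0<\delta<1$. Two data sets are *adjacent* if they differ in one record. A protocol is *$(\varepsilon,\delta)$-private* if, for every node $i$, all adjacent $\mathbf x_i,\mathbf x_i'$, every behavior of the other nodes and every event $\mathcal A$,

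$$\Pr_{\mathbf x_i}[\text{transcript}\in\mathcal A]\le e^\varepsilon\Pr_{\mathbf x_i'}[\text{transcript}\in\mathcal A]+\delta.\tag{1}$$

The transcript contains all messages and all public randomness. This is the message-level guarantee studied in [1]–[3].

The output $\hat w_i$ may depend on the transcript and on $\mathbf x_i$. It is private with respect to all other nodes' records, but not with respect to those of node $i$. This is a form of joint DP [4].

## III. Prior Works

### A. Federated Learning With DP

For general convex losses and a model computed from the transcript, the optimal excess risk is $\widetilde\Theta\big(GD(1/\sqrt{Nd}+\sqrt p/(d\varepsilon\sqrt N))\big)$, capped at $GD$. Lowy and Razaviyayn [2] proved this for IID data, and Gao et al. [3] attained it for non-IID data. A factor $\sqrt p$ is necessary even with a trusted curator [5].

Models that stay with their owners have been studied for personalization [6]–[8]. There each owner seeks a model for its own distribution. In [6], [7], personal parameters escape the privacy noise while shared parameters incur a dimension cost. In our problem all parameters are shared.

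### B. Dimension-Free Private Learning

One line of work uses structure in the loss, such as unconstrained generalized linear models [9] or sparse gradients [10].

The closest line uses *public data*. Public samples can supply a gradient subspace [11], a mirror map [12], a cover of the hypothesis class [13], or a support to be reweighted [14]. Block et al. [15] allow a bounded density ratio between the public and private distributions. Denoising by least squares over a convex set is the projection mechanism [16], which Nikolov [17] combines with random sketches.

Our first fit adapts these ideas. With public data, that fit is post-processing and costs no privacy. Here it uses protected records and feeds later messages, so its sensitivity must be controlled through all rounds.

## IV. Proposed Algorithms

### A. Cost Formulation for DP-Reweight

Consider a node with model $w$ and a fresh batch $x_1,\dots,x_B$. Its reweighted gradient step is

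$$\Phi(\lambda)=(1-\mu\nu)w-\frac\mu B\sum_{j=1}^B\lambda_j\nabla\ell(w,x_j),\qquad\lambda\in Q.\tag{2}$$

The choice $\lambda=\mathbf 1$ gives the ordinary local step. The unknown weights $\lambda_j^*=\frac{dP}{dP_i}(x_j)$ would give a step for the global risk.

The nodes send noisy versions of $S\Phi(\mathbf 1)$ and form their average $y$. Each node denoises $y$ by solving

$$\lambda^\circ=\arg\min_{\lambda\in Q}\ \|S\Phi(\lambda)-y\|^2+\alpha^2|\lambda|^2.\tag{3}$$

The quadratic term is analogous to the normalization in [1], but it acts on one variable per record. We let $\alpha$ grow with the best attainable residual. This keeps the fit stable even when $y$ is adversarial.

Our sensitivity bound for (3) permits a multiplicative increase in each round, which would compound. The node therefore adds noise to its own fitted sketch, obtaining $z$, and solves

$$\lambda^+=\arg\min_{\lambda\in Q}\ \|S\Phi(\lambda)-z\|^2+\beta^2|\lambda-\lambda^\circ|^2,\qquad\beta\ll\alpha.\tag{4}$$

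The privacy proof treats $z$ as released. Runs on adjacent data then share the target of (4), and the small weight $\beta$ suppresses the disagreement between their first fits.

### B. Update Rule of DP-Reweight

Enlarge $L$ if necessary so that $L\ge\nu$. Let $c_0$ be the absolute constant of Fact 2 in Appendix A, and let $c_1=2\cdot10^4\sqrt{c_0}$. Set

$$\kappa=1+\frac{CL}\nu,\quad s=\frac1\kappa,\quad\mu=\frac s\nu,\quad R=\lceil\kappa\log(ed)\rceil,\quad B=\Big\lfloor\frac dR\Big\rfloor,\quad\Gamma=\log\frac{14NRd}\delta,$$

$$\tau^2=\frac{c_1\kappa^2\sqrt R\,\Gamma}{B\varepsilon},\quad\beta=\mu G\tau,\quad\omega=\frac{s\tau}{16},\quad k=\Big\lceil\frac{c_0\Gamma}{\omega^2}\Big\rceil,\quad\Delta=\frac{4\mu CG}B,\quad\sigma=\frac{13\Delta\sqrt{\kappa R\Gamma}}\varepsilon.$$

If $B=0$ or $\tau>1$, the nodes send nothing and output $0$. Otherwise $\sqrt k\le23\kappa\sqrt{c_0\Gamma}/\tau$, and substitution gives

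$$s\le\tfrac12,\qquad\mu CL=1-s,\qquad\omega\le\frac s{16},\qquad2\sigma\sqrt k\le\frac{C\beta}{8\sqrt\kappa}.\tag{5}$$

**Algorithm 1: DP-Reweight**

Start from $w_i^0=0$. In each round $r=0,\dots,R-1$, draw a new public sketch $S$. Each node $i$ then performs the following steps.

1. Form $\Phi_i$ by (2) from $w_i^r$ and $B$ unused records.
2. Send $m_i=S\Phi_i(\mathbf 1)+\mathcal N(0,\sigma^2I)$ and receive $y=\frac1N\sum_jm_j$.
3. Compute $\rho=\min_{\lambda\in Q}\|S\Phi_i(\lambda)-y\|$. Solve (3) with $\alpha=24\kappa\beta+\rho/(2C\sqrt\kappa)$.
4. Draw $z=S\Phi_i(\lambda^\circ)+\mathcal N(0,\sigma^2I)$ and solve (4).
5. Set $w_i^{r+1}=\Phi_i(\lambda^+)$.

Node $i$ outputs $w_i^R$.

Each node computes at most one gradient per record and solves three convex quadratic programs per round. It originates $Rk=O(d\varepsilon)$ real numbers in total, regardless of $p$.

### C. Update Rule for General Convex Losses

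Without smoothness, nearby models can have unrelated gradients. We instead optimize a surrogate loss publicly and decode once at the end. Here $\nabla\ell$ is a fixed measurable choice of subgradient.

A *block* consists of records $x_0,\dots,x_n$. Each $b\in\{0,1\}^n$ defines a path

$$v_1=0,\qquad v_{j+1}=v_j-\mu b_j\nabla\ell(v_j,x_j)\quad(1\le j\le n).\tag{6}$$

Let $\mathcal V$ be the set of all points on these paths. Every such point is the endpoint of some path, so $|\mathcal V|\le2^n$. The surrogate loss of the block is

$$\hat\ell(y)=\max_{v\in\mathcal V}\big[\ell(v,x_0)+\langle\nabla\ell(v,x_0),y-v\rangle\big].\tag{7}$$

It is convex and at most $\ell(y,x_0)$. It has at most $2^n$ affine pieces, which limits the effect of Gaussian noise in $y$ in every dimension.

The parameters of this algorithm are separate from those of Algorithm 1:

$$\Gamma'=\log\frac{eNd}\delta,\quad n=\Big\lfloor\min\Big\{\frac d{16\Gamma'},(d\varepsilon\sqrt N)^{2/5}\Big\}\Big\rfloor,\quad m=\Big\lfloor\frac d{n+1}\Big\rfloor-1,\quad M=\Big\lfloor\frac{Nm}4\Big\rfloor,$$

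$$\Xi=\frac{2C^3}n+\frac{26C^2\Gamma'^{3/2}\sqrt{nN}}{\varepsilon M},\quad\nu=\frac{G\sqrt\Xi}D,\quad\mu=\frac{C^2}{\nu n},\quad\sigma=\frac{6G\Gamma'}\varepsilon.$$

If $n=0$, all nodes output $0$.

**Algorithm 2: Surrogate training and local decoding**

1. Each node forms $m$ training blocks and one decoding block. Draw public independent uniform nodes $i_1,\dots,i_M$. If a node occurs more than $m$ times, all nodes output $0$.
2. For $t=1,\dots,M$, set $y_t=-\widetilde\Sigma_t/(\nu(M+t-1))$, where $\widetilde\Sigma_t$ is the noisy value of $\sum_{t'<t}g_{t'}$ defined below. Node $i_t$ takes an unused training block. It lets $g_t$ be the slope of a maximizing piece of (7) at $y_t$.
3. Each node draws $t$ uniformly from $\{1,\dots,M\}$ and independent coins $a_j\sim\mathrm{Bernoulli}(1/C)$. It runs (6) on its decoding block with
$$b_j=a_j\,\mathbb 1\{\langle\nabla\ell(v_j,x_j),v_j-y_t\rangle>0\},$$
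and outputs a uniformly chosen one of $v_1,\dots,v_n$.

The sums in step 2 use the binary tree mechanism [18], [19]. Whenever a node completes a dyadic interval of its own sequence of gradients, it releases their sum plus $\mathcal N(0,\sigma^2I)$. The vector $\widetilde\Sigma_t$ adds the releases in the binary decomposition of each node's current prefix.

## V. Algorithm Analyses

### A. Assumptions

**(A1: Convexity and Lipschitzness)** Each $\ell(\cdot,x)$ is convex and $G$-Lipschitz on $\mathbb R^p$.

**(A2: Smoothness)** Each $\nabla\ell(\cdot,x)$ is $L$-Lipschitz.

**(A3: Overlap)** For a known $C\ge1$, the measures satisfy $P_j\le CP_i$ for all $i,j$.

Assumption (A3) implies $P\le CP_i$ and $P_i\le CP$. It holds, for example, when the nodes have the same class-conditional distributions and their class proportions differ by factors of at most $C$. The nodes need not have any record in common. Their local minimizers can lie at distance of order $G/\nu$ from $w^*$.

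### B. Privacy Analysis

The central step is a sensitivity bound that reproduces itself from round to round.

**Lemma 1 (Sensitivity of one round).** *Assume (A1) and (A2). Compare two executions of one round of Algorithm 1 at a node, marking the second by primes. Suppose that either*

1. *the batches agree and $\|w-w'\|\le\Delta$, or*
2. *$w=w'$ and the batches differ in one record.*

*With probability at least $1-6e^{-\Gamma}$ over the common sketch $S$, the following statements hold for every common $y$. First,*

$$\|S\Phi(\mathbf 1)-S\Phi'(\mathbf 1)\|\le\Delta,\qquad\|S\Phi(\lambda^\circ)-S\Phi'(\lambda'^\circ)\|\le6\sqrt\kappa\,\Delta.\tag{8}$$

*Second, for every common $z$ with $\|z-S\Phi(\lambda^\circ)\|\le2\sigma\sqrt k$,*

$$\|\Phi(\lambda^+)-\Phi'(\lambda'^+)\|\le\Delta.\tag{9}$$

**Theorem 1 (Privacy).** *Algorithm 1 is $(\varepsilon,\delta)$-private under (A1) and (A2). Algorithm 2 is $(\varepsilon,\delta)$-private under (A1).*

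*Proof sketch.* For Algorithm 1, add the vectors $z$ to the transcript. By (9), the models on adjacent data stay within $\Delta$ of each other. By (8), every release is then Gaussian with a bounded shift. In Algorithm 2, a record affects only one $g_t$ once the transcript is fixed. Full proofs are in Appendix B.

### C. Convergence Rate Analysis

**Theorem 2 (Smooth regularized losses).** *Assume (A1)–(A3), with $L\ge\nu$ and $\kappa=1+CL/\nu$. For every dimension $p$, Algorithm 1 satisfies*

$$\max_i\|w_i^R-w^*\|^2\le c\,C^2\kappa^8\Gamma^3\,\frac{G^2}{\nu^2}\cdot\frac1{d\varepsilon},\tag{10}$$

*both in expectation and with probability at least $1-\delta/d$.*

**Theorem 3 (General convex losses).** *Assume (A1) and (A3). For every dimension $p$ and every node $i$, Algorithm 2 satisfies*

$$\mathbb E\,h(\hat w_i)-\min_{\|w\|\le D}h(w)\le c\,C^{3/2}\Gamma'^2\,GD\left(\frac1{\sqrt d}+\frac1{(d\varepsilon\sqrt N)^{1/5}}\right).\tag{11}$$

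The proofs are in Appendices C and D.

### D. Discussion

Table II compares the guarantees.

**TABLE II: Rates for fixed $G,D,L,\nu,C$, omitting logarithms**

| Method | Convex losses | Overlap needed | Criterion | Rate |
|---|---|---|---|---|
| DP-Norm [1] | Smooth | No | Bregman gap | $\sqrt p/(d\varepsilon)$ |
| Gao et al. [3] | General | No | Excess risk, public model | $1/\sqrt{Nd}+\sqrt p/(d\varepsilon\sqrt N)$ |
| Algorithm 1 | Smooth, ridge | Yes | Squared error, local models | $1/(d\varepsilon)$ |
| Algorithm 2 | General | Yes | Excess risk, local models | $d^{-1/2}+(d\varepsilon\sqrt N)^{-1/5}$ |

Non-private pooled training has worst-case squared error of order $G^2/(\nu^2Nd)$. For a fixed network and fixed $\varepsilon,C,\kappa$, Theorem 2 matches this up to logarithms, however large the model is.

The results concern rates, and we make no claim of practical performance. The constants and the power of $\kappa$ are large, and Algorithm 2 may inspect $2^n$ paths per block. Assumption (A3) also excludes nodes that lack an entire class, as in the experiments of [1].

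## VI. Lower Bounds

**Theorem 4 (Optimality and necessity).** *Let $N\ge2$, $\delta\le1/(24Nd)$ and $p\ge4(Nd)^2$. Consider any $(\varepsilon,\delta)$-private protocol in one of three settings.*

- *(a) The model $\hat w$ is the output of node 1, and (A3) holds with $C=2$. Put $\Theta=\min\{1,\frac1d+\frac1{Nd\varepsilon}\}$.*
- *(b) The model $\hat w$ is computed from the transcript, and all $P_i$ are equal. Put $\Theta=1$.*
- *(c) The model $\hat w$ is the output of node 1, and (A3) is not imposed. Put $\Theta=1$.*

*For the regularized problem, some instance with a linear loss has $\mathbb E\|\hat w-w^*\|^2\ge c\,\Theta\,G^2/\nu^2$. For the general problem, some instance satisfying (A1) has expected excess risk at least $c\,GD\sqrt\Theta$.*

Appendix E proves this with standard fingerprinting and coupling arguments [20], [21]. The term $1/d$ is essentially the public-data lower bound of [13].

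Fix $C\ge2$ and $\kappa$. By (a), Theorem 2 is optimal up to logarithms when $N$ or $1/\varepsilon$ is bounded, and Theorem 3 is optimal up to logarithms when $N\varepsilon^2\ge d^3$. Letting $\varepsilon\to0$ in (a) shows that training without communication has constant error. By (b), an observer of all messages also has constant worst-case error, while the errors of our nodes tend to zero.

## VII. Conclusion

For convex Lipschitz losses and overlapping distributions, nodes that keep their models local can learn the global model privately at a rate independent of its dimension. For well-conditioned smooth problems on a fixed network, the minimax squared error in high dimension is $\widetilde\Theta(\min\{1,1/(d\varepsilon)\})$. For general convex losses on a fixed network, a gap remains between the exponents $1/5$ and $1/2$. The best dependence on $\kappa$ and the non-convex case are also open.

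## Appendix A: Tools

**Fact 1 (Gaussian composition [22]).** Let $\Gamma\ge1$. Suppose vectors are released adaptively with noise $\mathcal N(0,\sigma^2I)$. Suppose that, on every common history, the means of release $t$ under two inputs differ by at most $\Delta_t$, where $\sum_t\Delta_t^2\le\sigma^2\varepsilon^2/(4\Gamma)$. Then the two transcript laws satisfy (1) with $\delta=e^{-\Gamma}$. Variables with the same conditional law under both inputs may be interleaved.

This is composition for zero-concentrated DP with parameter $\varepsilon^2/(8\Gamma)$, followed by the usual conversion to $(\varepsilon,\delta)$-DP.

For a bounded set $\mathcal K\subset\mathbb R^p$, let $\gamma(\mathcal K)=\mathbb E\sup_{v\in\mathcal K}|\langle\xi,v\rangle|$, where $\xi\sim\mathcal N(0,I)$.

**Fact 2 (Matrix deviation inequality [23]).** There is an absolute constant $c_0\ge1$ with the following property. If $\Gamma\ge1$, $k\ge c_0\Gamma/\omega^2$ and $\mathcal K$ is independent of $S$, then with probability at least $1-2e^{-\Gamma}$,

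$$\big|\,\|Sv\|-\|v\|\,\big|\le\omega\,\gamma(\mathcal K)\quad\text{for all }v\in\mathcal K.$$

The radius term in [23] is absorbed using $\sup_{v\in\mathcal K}\|v\|\le\sqrt{\pi/2}\,\gamma(\mathcal K)$.

The quantity $\gamma$ is subadditive under sums of sets, and $\gamma(\{v\})\le\|v\|$. By the Cauchy–Schwarz inequality,

$$\gamma\Big(\Big\{\tfrac1B\textstyle\sum_j\lambda_jv_j:|\lambda|\le t\Big\}\Big)\le t\max_j\|v_j\|.\tag{12}$$

The right side also bounds the radius of this set.

We use two further standard facts about Algorithm 1. First, a noise vector has norm above $2\sigma\sqrt k$ with probability at most $e^{-k/2}\le e^{-\Gamma}$. Second, for fixed $\lambda\in Q$, the step (2) is $(1-s)$-Lipschitz in $w$. Indeed, by (5) it is $1-s$ times a gradient step of size $1/(CL)$ on a convex $CL$-smooth function, and such a step is nonexpansive.

**Lemma 2 (Perturbation of a fit).** *Let $u,u'$ be affine maps between Euclidean spaces, with linear parts $A,A'$, and let $a,a'>0$. Over one closed convex set, let $q$ minimize $\|u(\cdot)\|^2+a^2|\cdot-o|^2$ and let $q'$ minimize $\|u'(\cdot)\|^2+a'^2|\cdot-o'|^2$. Then*

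$$\|u(q)-u'(q')\|^2+a'^2|q-q'|^2\le X^2+Y^2,$$

*where*

$$X=\|u(q)-u'(q)\|,\qquad Y=a'|o-o'|+\frac{\|A-A'\|\,\|u(q)\|+|a^2-a'^2|\,|q-o|}{a'}.$$

*Proof.* Put $\eta=q-q'$ and $U=u(q)-u'(q')$. The optimality conditions give

$$\langle u(q),A\eta\rangle+a^2\langle q-o,\eta\rangle\le0,\qquad-\langle u'(q'),A'\eta\rangle-a'^2\langle q'-o',\eta\rangle\le0.$$

Their sum is

$$\langle U,A'\eta\rangle+a'^2|\eta|^2\le a'^2\langle o-o',\eta\rangle-\langle u(q),(A-A')\eta\rangle-(a^2-a'^2)\langle q-o,\eta\rangle.$$

Since $A'\eta=U-(u(q)-u'(q))$, we obtain $\|U\|^2+a'^2|\eta|^2\le X\|U\|+Ya'|\eta|$. The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix B: Privacy Proofs

### A. Proof of Lemma 1

Call an index *common* if the two batches agree there. Let $|\cdot|_*$ be $|\cdot|$ with the non-common coordinate, if any, set to zero. Let $g_j,g_j'$ be the record gradients in the two executions, and define

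$$\mathcal K_t=\{\Phi(\lambda)-\Phi'(\lambda'):\lambda,\lambda'\in Q,\ |\lambda-\lambda'|_*\le t\}.$$

In case 1, the Lipschitz property shows that $\mathcal K_0$ has radius at most $(1-s)\Delta$. By (12), $\gamma(\mathcal K_0)\le\Delta+\mu CL\Delta\le2\Delta$. In case 2, both quantities are at most $2\mu CG/B=\Delta/2$, so the same bounds hold. Changing the common coordinates of $\lambda'$ to those of $\lambda$ and applying (12) gives

$$\gamma(\mathcal K_t)\le2\Delta+\mu Gt.$$

Apply Fact 2 to three sets: $\mathcal K_0$, $\mathcal K_{\Delta/\beta}$ and

$$\Big\{\frac\mu B\sum_{j\text{ common}}\lambda_j(g_j-g_j'):|\lambda|\le1\Big\}.$$

None of them depends on $S$, $y$ or $z$. Work on the resulting event, which has probability at least $1-6e^{-\Gamma}$. Then

$$\sup_{v\in\mathcal K_0}\|Sv\|\le(1-s+2\omega)\Delta\le(1-7s/8)\Delta.\tag{13}$$

This proves the first part of (8). It also gives $|\rho-\rho'|\le\Delta$.

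We apply Lemma 2 to the common coordinates. In each execution the remaining coordinate is frozen at its own optimal value. This is legitimate because the box and the penalties are separable. For both fits, (13) bounds $X$, and the third set gives

$$\|A-A'\|\le(1+\omega)\mu L\Delta\le2\Delta/C.$$

*First fit.* The bounds to be proved are symmetric in the two executions, so assume $\alpha\le\alpha'$. Comparison with the weights attaining $\rho$ gives

$$\|u(q)\|\le\rho+\alpha C\le\alpha C(2\sqrt\kappa+1).$$

Also $o=o'=0$, $|q|\le C$ and $|\alpha^2-\alpha'^2|/\alpha'\le2|\alpha-\alpha'|\le\Delta/(C\sqrt\kappa)$. Hence $Y\le(4\sqrt\kappa+2+\kappa^{-1/2})\Delta$. Since $\kappa\ge2$, we get $X^2+Y^2\le36\kappa\Delta^2$. Lemma 2 yields the second part of (8), together with

$$\beta\,|\lambda^\circ-\lambda'^\circ|_*\le\beta\,\frac{6\sqrt\kappa\,\Delta}{24\kappa\beta}=\frac\Delta{4\sqrt\kappa}.$$

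*Second fit.* Return to the original labeling. The point $\lambda^\circ$ is feasible in (4), so

$$\|u(q)\|\le\|S\Phi(\lambda^\circ)-z\|\le C\beta/(8\sqrt\kappa)$$

by (5). Therefore $Y\le\Delta/(2\sqrt\kappa)$, and

$$X^2+Y^2\le\big[(1-7s/8)^2+s/4\big]\Delta^2\le(1-s/2)^2\Delta^2.$$

Put $v=\Phi(\lambda^+)-\Phi'(\lambda'^+)$. Lemma 2 gives $\|Sv\|\le(1-s/2)\Delta$ and $v\in\mathcal K_{\Delta/\beta}$. Thus

$$\|v\|\le(1-s/2)\Delta+\omega(2+1/\tau)\Delta\le(1-s/2+3s/16)\Delta\le\Delta.\qquad∎$$

### B. Proof of Theorem 1

Fix node $i$ and adjacent $\mathbf x_i,\mathbf x_i'$. Fix also the other nodes' strategies and private randomness. Relayed sums are post-processing and can be ignored.

*Algorithm 1.* Consider the extended transcript that lists $(S,m_i,y,z)$ for each round. A prefix of it determines the node's current model under each data set.

Stop the transcript just after a sketch that violates the event in the proof of Lemma 1. Stop it also just after a $z$ with $\|z-S\Phi(\lambda^\circ)\|>2\sigma\sqrt k$, where the fit is computed from $\mathbf x_i$. This one stopping rule is applied under both data sets.

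The two models coincide until the round that uses the changed record. By induction, Lemma 1 applies in every round before stopping. By (8), the squared shifts of the Gaussian releases sum to at most

$$37\kappa R\Delta^2\le\sigma^2\varepsilon^2/(4\Gamma).$$

Fact 1 therefore applies to the stopped transcripts. Under $\mathbf x_i$, stopping has probability at most $7Re^{-\Gamma}$. For any event $\mathcal A$,

$$\Pr_{\mathbf x_i}[\mathcal A]\le\Pr_{\mathbf x_i}[\mathcal A,\text{ no stop}]+7Re^{-\Gamma}\le e^\varepsilon\Pr_{\mathbf x_i'}[\mathcal A]+(7R+1)e^{-\Gamma}.$$

The last term is at most $\delta$.

*Algorithm 2.* Condition on the public schedule. Each $y_t$ is a function of earlier releases. On a common history, one record therefore changes at most one $g_t$, by at most $2G$. That vector enters at most $1+\log_2M\le2\Gamma'$ releases. The squared shifts sum to at most $8G^2\Gamma'\le\sigma^2\varepsilon^2/(4\Gamma')$, so Fact 1 applies. Decoding sends no message. ∎

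## Appendix C: Proof of Theorem 2

Write $\operatorname{avg}$ for the average over nodes. Define

$$T_i(w)=(1-s)w-\mu\nabla h_i(w),\qquad T=\operatorname{avg}_iT_i.$$

These maps are $(1-s)$-Lipschitz. Also $T(w^*)=w^*$ and $\|w^*\|\le G/\nu$.

**Lemma 3 (Contraction toward the averaged step).** *Under (A1)–(A3), any points $w_1,\dots,w_N$ with mean $\bar w$ satisfy*

$$\operatorname{avg}_i\|T(w_i)-\operatorname{avg}_jT_j(w_j)\|^2\le(1-s)^2\operatorname{avg}_i\|w_i-\bar w\|^2.$$

*Proof.* Put $\eta_i=w_i-\bar w$ and $H_i(x)=\nabla\ell(w_i,x)-\nabla\ell(\bar w,x)$. Let $q_i=\mathbb E_PH_i$ and $q_i'=\mathbb E_{P_i}H_i$, with averages $\bar q$ and $\bar q'$. The vector on the left is $(1-s)\eta_i-\mu(q_i-\bar q')$. Since $\sum_i\eta_i=0$, the left side equals

$$(1-s)^2\operatorname{avg}\|\eta_i\|^2-2(1-s)\mu\operatorname{avg}\langle\eta_i,q_i\rangle+\mu^2\operatorname{avg}\|q_i-\bar q'\|^2.\tag{14}$$

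Let $V=\operatorname{avg}\mathbb E_P\|H_i\|^2$. Co-coercivity of smooth convex gradients gives $\operatorname{avg}\langle\eta_i,q_i\rangle\ge V/L$.

By (A3), $\mathbb E_P(dP_i/dP-1)^2\le C-1$. The Cauchy–Schwarz inequality then gives $\|q_i'-q_i\|^2\le(C-1)\mathbb E_P\|H_i\|^2$. Consequently,

$$\operatorname{avg}\|q_i-\bar q'\|^2=\operatorname{avg}\|q_i-\bar q\|^2+\|\bar q-\bar q'\|^2\le CV.$$

Because $\mu CL=1-s$, the last two terms of (14) have a nonpositive sum. ∎

We have $R\le2\kappa\Gamma$. If $B\ge1$, then $B\ge d/(2R)$, and so

$$\tau^2\le c\,\kappa^{7/2}\Gamma^{5/2}/(d\varepsilon).\tag{15}$$

If $B=0$ or $\tau>1$, the output $0$ therefore satisfies (10). Assume from now on that neither holds.

*Step 1: A good event.* Let $v^0=0$, and let $v^{r+1}=\operatorname{avg}_j\Phi_j(\mathbf 1)$ be the noiseless average in round $r$. No node knows this vector. The weights $\lambda_j^*=\frac{dP}{dP_i}(x_j)$ belong to $Q$. We require three properties for every node and round.

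1. Both noise vectors have norm at most $2\sigma\sqrt k$, which is at most $C\beta/8$.
2. Both $\|\Phi_i(\mathbf 1)-T_i(w_i^r)\|$ and $\|\Phi_i(\lambda^*)-T(w_i^r)\|$ are at most $C\beta$.
3. The conclusion of Fact 2 holds for $\{\Phi_i(\lambda)-v^{r+1}:\lambda\in Q\}$.

The batch is independent of $w_i^r$. Each quantity in property 2 is thus the deviation of an average of $B$ independent vectors of norm at most $\mu CG$. By McDiarmid's inequality, it exceeds $\mu CG(1+\sqrt{2\Gamma})/\sqrt B\le C\beta$ with probability at most $e^{-\Gamma}$. The set in property 3 is independent of the current sketch. All properties hold with probability at least $1-6NRe^{-\Gamma}\ge1-\delta/d$.

*Step 2: Accuracy of one round.* Put $W=\|\Phi_i(\lambda^*)-v^{r+1}\|$. By (12), the set in property 3 has $\gamma\le W+\mu CG$. The sketch therefore changes norms on this set by at most $\omega W+C\beta/32$. Since $\|y-Sv^{r+1}\|\le C\beta/8$,

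$$\rho\le(1+\omega)W+C\beta/4.$$

The first fit satisfies

$$\|S\Phi_i(\lambda^\circ)-y\|^2\le\rho^2+\alpha^2C^2\le(1+s/2)\rho^2+2(24\kappa C\beta)^2.$$

Its residual is thus at most $(1+s/4)\rho+34\kappa C\beta$. Both $S\Phi_i(\lambda^\circ)$ and $S\Phi_i(\lambda^+)$ lie within $C\beta/8$ of $z$. Combining these bounds and using property 3 again gives

$$\|w_i^{r+1}-v^{r+1}\|\le\big[(1+s/4)(1+\omega)+\omega\big]W+(34\kappa+\tfrac34)C\beta.$$

The bracket is at most $1+s/2$. Put $\chi=35\kappa C\beta$. Property 2 now yields

$$\|w_i^{r+1}-v^{r+1}\|\le(1+s/2)\,\|T(w_i^r)-v^{r+1}\|+\chi.\tag{16}$$

*Step 3: Consensus.* Let $a_i^r=\|w_i^r-v^r\|$ and $E^r=(\operatorname{avg}_i(a_i^r)^2)^{1/2}$. Property 2 gives $\|v^{r+1}-\operatorname{avg}_jT_j(w_j^r)\|\le\chi$. The mean of the $w_i^r$ minimizes their average squared distance to a point. Lemma 3 and (16) therefore give

$$E^{r+1}\le(1+s/2)\big((1-s)E^r+\chi\big)+\chi\le(1-s/2)E^r+3\chi.$$

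Since $E^0=0$, we have $E^r\le6\kappa\chi$. It follows that

$$\|v^{r+1}-T(v^r)\|\le E^r+\chi\le7\kappa\chi.\tag{17}$$

*Step 4: Convergence at every node.* By (17) and the contraction of $T$,

$$\|v^R-w^*\|\le(1-s)^RG/\nu+7\kappa^2\chi.$$

By (16) and (17), $a_i^{r+1}\le(1-s/2)a_i^r+10\kappa\chi$, so $a_i^R\le20\kappa^2\chi$. Since $\chi=35CG\tau/\nu$,

$$\max_i\|w_i^R-w^*\|\le\frac G\nu\Big(\frac1d+945\,C\kappa^2\tau\Big).$$

Together with (15), this proves (10) on the good event. On every outcome, (2) implies $\|w_i^r\|\le CG/\nu$ by induction. The complement of the good event thus adds at most $4C^2G^2/(\nu^2d)$ to the expected squared error. ∎

## Appendix D: Proof of Theorem 3

If $n=0$, the bound is trivial. Otherwise $m\ge6\Gamma'$ and $M\ge Nd/(22n)$.

We first analyze an ideal execution with unlimited training blocks and no stopping in step 1. Fix the decoding node $i$ and a comparator $w^\dagger$ with $\|w^\dagger\|\le D$. Write

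$$y_t=u_t+\xi_t,\qquad u_t=-\frac{\sum_{t'<t}g_{t'}}{\nu(M+t-1)}.$$

Given the schedule, $\xi_t$ is a centered isotropic Gaussian vector, independent of all records. Its coordinates have standard deviation at most $\varsigma=\sigma\sqrt{2N\Gamma'}/(\nu M)$. For at most $2^n$ vectors of norm at most $W$, independent of $\xi_t$, the Gaussian maximal inequality gives

$$\mathbb E\max_v\langle v,\xi_t\rangle\le W\varsigma\sqrt{2n}.\tag{18}$$

*Step 1: The surrogate controls the decoded risk.* For a fixed target $y$, let $v(y)$ be the random output of the decoder at node $i$. Define

$$\psi(y)=\mathbb E\,\big[\langle\nabla\ell(v(y),x),\,v(y)-y\rangle\big]_+,$$

where $x\sim P_i$ is fresh. Let $\hat h(y)$ be the expectation of (7) for a fresh block at a uniformly chosen node. We claim that

$$\mathbb E\,h(v(y))\le\hat h(y)+C\psi(y).\tag{19}$$

We use a rejection-sampling coupling, as in smoothed online learning [24]. Take a block at any node $i'$. Accept each $x_j$, $j\ge1$, with probability $C^{-1}\frac{dP_i}{dP_{i'}}(x_j)$. The acceptance indicators are independent $\mathrm{Bernoulli}(1/C)$ variables, and accepted records have law $P_i$.

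Run the decoder on this block with these indicators as its coins. Its output has the law of $v(y)$, belongs to the block's set $\mathcal V$, and is independent of $x_0$. Insert it in (7) and average over $i'$. This gives

$$\hat h(y)\ge\mathbb E\,h(v(y))-\mathbb E\,\mathbb E_{x\sim P}\langle\nabla\ell(v(y),x),v(y)-y\rangle.$$

Now $P\le CP_i$ proves (19).

*Step 2: The decoder makes $\psi$ small.* Each decoding step satisfies

$$\|v_{j+1}-y\|^2\le\|v_j-y\|^2-2\mu a_j\big[\langle\nabla\ell(v_j,x_j),v_j-y\rangle\big]_++\mu^2a_jG^2.$$

Summing and taking expectations gives

$$\frac{2\mu n}C\psi(y)\le\mathbb E\big[2\langle v_{n+1},y\rangle-\|v_{n+1}\|^2\big]+\frac{\mu^2nG^2}C.$$

For $y=y_t$, the bracket is at most $\|u_t\|^2+2\max_{v\in\mathcal V}\langle v,\xi_t\rangle$. Points of $\mathcal V$ have norm at most $\mu nG$. By (18) and $\mu n=C^2/\nu$,

$$C\,\mathbb E\psi(y_t)\le\frac\nu2\mathbb E\|u_t\|^2+C^2G\varsigma\sqrt{2n}+\frac{C^3G^2}{2\nu n}.\tag{20}$$

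*Step 3: Training makes the surrogate small.* Define

$$\phi_t(u)=\langle g_t,u\rangle+\frac\nu2\|u\|^2,\qquad\Psi_t=\min_u\Big[\frac{\nu M}2\|u\|^2+\sum_{t'\le t}\phi_{t'}(u)\Big].$$

The point $u_t$ attains $\Psi_{t-1}$, and $\nu\|u_t\|\le G$. Completing the square gives

$$\Psi_{t-1}+\phi_t(u_t)-\Psi_t=\frac{\|g_t+\nu u_t\|^2}{2\nu(M+t)}\le\frac{2G^2}{\nu M}.$$

Sum over $t$ and bound $\Psi_M$ by the value at $w^\dagger$. Then

$$\frac1M\sum_t\Big[\langle g_t,u_t-w^\dagger\rangle+\frac\nu2\|u_t\|^2\Big]\le\nu D^2+\frac{2G^2}{\nu M}.\tag{21}$$

The surrogate of round $t$ satisfies $\hat\ell(y_t)\le\ell(w^\dagger,x_0)+\langle g_t,y_t-w^\dagger\rangle$. Its node and block are independent of $y_t$. Moreover, $g_t$ is one of at most $2^n$ slopes determined by the block. By (18),

$$\mathbb E\,\hat h(y_t)\le h(w^\dagger)+\mathbb E\langle g_t,u_t-w^\dagger\rangle+G\varsigma\sqrt{2n}.\tag{22}$$

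*Step 4: Conclusion.* By (19)–(22), the ideal execution has expected excess risk at most

$$\nu D^2+\frac{G^2}\nu\Big(\frac2M+\frac{C^3}{2n}+\frac{24C^2\Gamma'^{3/2}\sqrt{nN}}{\varepsilon M}\Big).$$

Each node is scheduled at most $m/4$ times in expectation. By a Chernoff bound, the real execution stops with probability at most $N(e/4)^m\le1/n$. Replacing the ideal output by $0$ changes $h$ by at most $\mu nG^2=C^2G^2/\nu$. The real excess risk is therefore at most

$$\nu D^2+G^2\Xi/\nu=2GD\sqrt\Xi.$$

Finally, $M\ge Nd/(22n)$ and $n^{5/2}\le d\varepsilon\sqrt N$ give $\Xi\le c\,C^3\Gamma'^{3/2}/n$. Substituting the value of $n$ proves (11). ∎

## Appendix E: Proof of Theorem 4

*Reduction to mean estimation.* All records below lie in the unit ball. Let $\bar x=\mathbb E_Px$. Call a family of instances *$t$-hard*, for $t\le1$, if $\|\bar x\|\le t$ throughout the family and every estimator allowed in the given setting has worst-case mean squared error at least $ct^2$ for $\bar x$.

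For the regularized problem, take $\ell(w,x)=-G\langle w,x\rangle$. Then $w^*=G\bar x/\nu$, so a $t$-hard family forces squared error $ct^2G^2/\nu^2$.

For the general problem, take

$$\ell(w,x)=\frac G2\big(H(w)-\langle w,x\rangle\big),\qquad H(w)=\max_{\|u\|\le1}\Big[\langle u,w\rangle-\frac D{2t}\|u\|^2\Big].$$

The function $H$ is convex, $1$-Lipschitz and $(t/D)$-smooth. The risk is minimized at $D\bar x/t$, which has norm at most $D$. By smoothness, the excess risk at $w$ is at least $\frac{GD}{4t}\|\nabla H(w)-\bar x\|^2$. A $t$-hard family therefore forces excess risk $cGDt$.

*Fingerprinting family.* Draw $\theta$ uniformly from $[-t,t]^p$. A record is $X/\sqrt p$, where $X$ has independent $\pm1$ coordinates and mean $\theta$.

Let $\hat\theta$ be computed from $n_0$ unprotected records and $n_1\le Nd$ records protected by $(\varepsilon,\delta)$-DP. We may clip it to $[-1,1]^p$. Put $\eta^2=\mathbb E\|\hat\theta-\theta\|^2/p$, and for record $j$ define

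$$Z_j=\frac1p\sum_l\frac{1-\theta_l^2/t^2}{1-\theta_l^2}(\hat\theta_l-\theta_l)(X_{jl}-\theta_l).$$

The fraction lies in $[0,1]$, so $|Z_j|\le4$. Differentiating the likelihood and integrating by parts in $\theta_l$ gives

$$\sum_j\mathbb EZ_j=\frac1p\sum_l\mathbb E\Big[\Big(1-\frac{\theta_l^2}{t^2}\Big)\partial_l\mathbb E_\theta\hat\theta_l\Big]=\frac{2\,\mathbb E\langle\theta,\hat\theta\rangle}{t^2p}\ge\frac23-\frac{2\eta}t.$$

By the Cauchy–Schwarz inequality, the unprotected records contribute at most $\eta\sqrt{n_0}$ in total.

For a protected record, define $Z_j'$ by recomputing $\hat\theta$ with an independent copy in place of $X_j$. Then $\mathbb EZ_j'=0$ and $\mathbb E(Z_j')^2\le\eta^2/p$. Applying DP to the positive and negative parts gives

$$\mathbb EZ_j\le\sinh(\varepsilon)\,\mathbb E|Z_j'|+8\delta\le2\varepsilon\eta/\sqrt p+8\delta.$$

The assumptions on $p$ and $\delta$ now yield

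$$\eta\,\big(2/t+\sqrt{n_0}+1\big)\ge1/3.\tag{23}$$

- In (a), give every node this distribution and take $n_0=d$. By (23), the family is $d^{-1/2}$-hard.
- In (b), do the same with $n_0=0$ and $t=1$.
- In (c), let node 1 hold only zero records and give the other nodes this distribution. Then $n_0=0$ and $\bar x=\frac{N-1}N\theta/\sqrt p$. The family with $t=1$ is $1$-hard.

*Privacy term in (a).* Let $q=\lceil4Nd\varepsilon\rceil\le p$, and draw $\theta$ uniformly from $\{\pm1\}^q$. A record is a signed basis vector $\pm\mathbf e_l$, with $l$ uniform in $\{1,\dots,q\}$. Its sign has mean $0$ at node 1 and mean $\theta_l/2$ at the other nodes. Then (A3) holds with $C=2$, and $\bar x=\frac{N-1}N\cdot\frac\theta{2q}$.

Couple two values of $\theta$ that differ only in coordinate $l$ by flipping the records $\pm\mathbf e_l$ at nodes $2,\dots,N$. At most $Nd/q$ records change in expectation. Each change moves the law of node 1's output by at most $\varepsilon+\delta$ in total variation. The two output laws are therefore within $Nd(\varepsilon+\delta)/q\le1/2$.

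Any estimator thus gets the sign of $\theta_l$ wrong with probability at least $1/4$. Its mean squared error is at least $q\cdot\frac14\cdot(4q)^{-2}=1/(64q)$, so the family is $q^{-1/2}$-hard. Since $\max\{1/d,1/q\}\ge c\,\Theta$, part (a) follows. ∎

## References

[1] T. Fukami, T. Murata, K. Niwa, and I. Tyou, "DP-Norm: Differential privacy primal-dual algorithm for decentralized federated learning," *IEEE Trans. Inf. Forensics Security*, 2024, doi: 10.1109/TIFS.2024.3390993.

[2] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," in *Proc. ICLR*, 2023.

[3] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," 2024, arXiv:2407.09690.

[4] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," in *Proc. ITCS*, 2014.

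[5] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," in *Proc. FOCS*, 2014.

[6] A. Bietti, C.-Y. Wei, M. Dudík, J. Langford, and Z. S. Wu, "Personalization improves privacy-accuracy tradeoffs in federated learning," in *Proc. ICML*, 2022.

[7] Y. Huang, H. Jiang, D. Liu, M. Mahdian, J. Mao, and V. Mirrokni, "Learning across data owners with joint differential privacy," 2023, arXiv:2305.15723.

[8] Z. Liu, S. Hu, Z. S. Wu, and V. Smith, "On privacy and personalization in cross-silo federated learning," in *Proc. NeurIPS*, 2022.

[9] S. Song, T. Steinke, O. Thakkar, and A. Thakurta, "Evading the curse of dimensionality in unconstrained private GLMs," in *Proc. AISTATS*, 2021.

[10] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, and P. Manurangsi, "Differentially private optimization with sparse gradients," in *Proc. NeurIPS*, 2024.

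[11] Y. Zhou, Z. S. Wu, and A. Banerjee, "Bypassing the ambient dimension: Private SGD with gradient subspace identification," in *Proc. ICLR*, 2021.

[12] E. Amid et al., "Public data-assisted mirror descent for private model training," in *Proc. ICML*, 2022.

[13] E. Ullah, M. Menart, R. Bassily, C. Guzmán, and R. Arora, "Public-data assisted private stochastic optimization: Power and limitations," 2024, arXiv:2403.03856.

[14] T. Liu, G. Vietri, T. Steinke, J. Ullman, and Z. S. Wu, "Leveraging public data for practical private query release," in *Proc. ICML*, 2021.

[15] A. Block, M. Bun, R. Desai, A. Shetty, and Z. S. Wu, "Oracle-efficient differentially private learning with public data," 2024, arXiv:2402.09483.

[16] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," in *Proc. STOC*, 2013.

[17] A. Nikolov, "Private query release via the Johnson–Lindenstrauss transform," in *Proc. SODA*, 2023.

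[18] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

[19] A. Thakurta and A. Smith, "(Nearly) optimal algorithms for private online learning in full-information and bandit settings," in *Proc. NeurIPS*, 2013.

[20] G. Kamath, J. Li, V. Singhal, and J. Ullman, "Privately learning high-dimensional distributions," in *Proc. COLT*, 2019.

[21] J. Acharya, Z. Sun, and H. Zhang, "Differentially private Assouad, Fano, and Le Cam," in *Proc. ALT*, 2021.

[22] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016.

[23] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*. Springer, 2017.

[24] N. Haghtalab, T. Roughgarden, and A. Shetty, "Smoothed analysis with adaptive adversaries," in *Proc. FOCS*, 2021.
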